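# Lower Bounds for Reinforcement Learning in Metric Spaces under Local Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bounds of Domingues et al. (2021a) for non-stationary Lipschitz MDPs charge every change at its largest value, however small the region it affects. We determine how far this can be relaxed. Let states have dimension $d_X$ and actions dimension $d_A$, let $d=d_X+d_A$, and let the variation $\Delta$ be measured in $L^p$ over the state-action space. We show that the minimax regret over $K$ episodes of fixed length $H$ is, up to logarithmic factors,

$$K^{\frac{d+1}{d+2}}+K\left(\frac{\Delta}{K}\right)^{1/\kappa},\qquad \kappa=d+3+\frac{\min(d,Hd_A)}{p}.$$

For finite $p$, the horizon therefore enters the exponent of $K$. The lower bound holds with known deterministic dynamics. The upper bound holds with unknown stochastic dynamics that drift in Wasserstein distance. We also prove that their algorithm, KeRNS, misses this rate by a polynomial factor, whatever its bandwidth and forgetting profile.

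## 1 Introduction

Regret bounds in non-stationary reinforcement learning (RL) depend on a variation budget, which adds up the changes of the MDP between consecutive episodes. Domingues et al. (2021a) proved the first such bound for continuous MDPs. Their algorithm, KeRNS, weights each observation by its age and its distance, and their budget takes a supremum over the state-action space in every episode. A change confined to a tiny region thus costs as much as a global one.

Two features of that paper suggest that more might be true. Its estimate of the temporal bias (Appendix C there) holds point by point before the supremum is taken. It also observes that, if the changing region is known, the kernel can forget in that region alone. We ask what is achievable when the region is unknown and the budget accounts for its size. The answer depends on how many places the agent can steer to, a number that grows with the horizon.

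**Related work** For global variation, lower bounds were obtained by Besbes et al. (2014) for finitely many arms and by Mao et al. (2021) for finite MDPs. Suk and Kpotufe (2023) proved the rate $\Delta^{1/(d+3)}K^{(d+2)/(d+3)}$ for Lipschitz contextual bandits, and Nguyen et al. (2025) proved it for Lipschitz bandits on an interval. We claim no novelty for this exponent, which is our case $p=\infty$.

The closest work on local drift is by Chen et al. (2019). They introduced $L^p$ variation for stochastic convex optimization and found that its cost depends on $d/p$. Suk and Kpotufe (2023) count only shifts experienced at the observed contexts, and Besson et al. (2022) restart individual arms. None of these three works has dynamics, and we know of no earlier bound for MDPs with $p<\infty$.

In stationary Lipschitz MDPs, Q-learning attains the exponent $(d+1)/(d+2)$ (Sinclair et al., 2019), whereas the model-based bounds of Sinclair et al. (2020) and Long et al. (2026) also pay for the dimension of the next state. We avoid that cost by extending the profile argument of Zhang et al. (2024) from finite stationary MDPs. Our random probes are related to the replays of Auer et al. (2019) and Wei and Luo (2021), but they erase data without testing it. Our first lower bound combines the bumps of Slivkins (2014), the periods of Besbes et al. (2014), and the use of navigation to turn states into arms (Domingues et al., 2021b).

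**Contributions** We prove a lower bound for all algorithms, for every $p$ and every horizon (Theorem 1). We prove a larger lower bound for KeRNS (Theorem 2). We then give an algorithm that matches the first bound without knowing where the changes occur (Theorem 3).

## 2 Setting

**Notation** We write $[n]=\{1,\dots,n\}$, $[t]_+=\max(t,0)$, $\mu f=\int f\,d\mu$, and $\|\cdot\|$ for the sup norm. Constants $c_d>0$ depend only on $d$. The symbols $\lesssim$ and $\widetilde\Theta$ hide logarithmic factors and constants depending on $d$, $H$ and the Lipschitz constants.

**Non-stationary MDPs** The state space is $\mathcal X=[0,1]^{d_X}$. If $d_A\ge1$, then $\mathcal A=[0,1]^{d_A}$ and $\mathcal Z=\mathcal X\times\mathcal A$ carries the sup distance $\rho$. By $d_A=0$ we mean $\mathcal A=\{0,1\}$, with pairs that have different actions at infinite distance. We assume $d=d_X+d_A\geq1$ and write $\lambda$ for the uniform probability measure on $\mathcal Z$.

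At stage $h\in[H]$ of episode $k\in[K]$, the agent is at a pair $z_h^k=(x_h^k,a_h^k)$. It observes a reward in $[0,1]$ with mean $r_h^k(z_h^k)$ and a next state with law $P_h^k(\cdot|z_h^k)$. The MDPs and the initial states $x_1^k$ are arbitrary but fixed in advance.

**Dynamic regret** With $V^*_{k,h}$ and $V^\pi_{k,h}$ the value functions of episode $k$, and $\pi_k$ the policy played,

$$\mathcal R(K)=\sum_{k=1}^K\big(V^*_{k,1}(x_1^k)-V^{\pi_k}_{k,1}(x_1^k)\big).$$

**Assumption 1.** Each $r_h^k$ is $L_r$-Lipschitz, and each map $z\mapsto P_h^k(\cdot|z)$ is $L_P$-Lipschitz for the Wasserstein distance $\mathbb W_1$. The constants $L_r,L_P\ge1$ are known.

**Definition 1 (local variation).** Let

$$D_h(z;s,k)=|r_h^s(z)-r_h^k(z)|+\mathbb W_1\big(P_h^s(\cdot|z),P_h^k(\cdot|z)\big),\qquad \delta_h^k(z)=D_h(z;k,k+1).$$

For $p\in[1,\infty]$, set

$$\Delta_{h,p}=\sum_{k<K}\|\delta_h^k\|_{L^p(\lambda)},\qquad \Delta_p=\sum_h\Delta_{h,p},\qquad \Delta_{\rm pt}=\sum_h\sup_z\sum_{k<K}\delta_h^k(z).$$

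Up to constants, $\Delta_\infty$ is the budget of Domingues et al. (2021a). The pointwise variation $\Delta_{\rm pt}$ exchanges its supremum and its sum over episodes, and $\Delta_1\le\Delta_{\rm pt}\le\Delta_\infty$.

## 3 Lower Bounds

### 3.1 All algorithms

The agent can control at most $hd_A$ coordinates of $z_h$. Accordingly, define

$$d_h=\min(d,hd_A),\qquad \kappa_h=d+3+d_h/p .$$

**Theorem 1.** Let $h\in[H]$, $p\in[1,\infty]$ and $0\le\Delta\le K$. For every algorithm there is an MDP with $L_r=L_P=1$ and $\Delta_{h,p}\le\Delta$ such that

$$\mathbb E\,\mathcal R(K)\ge\frac K{32}\max\Big\{K^{-1/(d+2)},\ (\Delta/K)^{1/\kappa_h}\Big\}.$$

Its transitions are known, deterministic and stationary, and only the reward of stage $h$ changes. If $p=1$ and $\Delta\ge1$, one can also require $\Delta_{\rm pt}\le\Delta$, with $c_d$ in place of $1/32$.

*Proof.* See Appendix A.

### 3.2 KeRNS

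Take $H=1$ and two actions. Let $(x^s,a^s,\tilde r^s)$ be the observation of episode $s$. With a Gaussian spatial kernel, KeRNS computes

$$w^{k,s}(x,a)=\chi(k-1-s)\,e^{-\|x-x^s\|^2/2\sigma^2}\,\mathbb I\{a^s=a\},\qquad n^k=\sum_{s<k}w^{k,s},$$

$$\widetilde Q^k=\frac{\sum_{s<k}w^{k,s}\tilde r^s+2\beta}{\beta+n^k}+\frac{\alpha_k}{\sqrt{\beta+n^k}},\qquad Q^k(x,a)=\min_{s<k:\,a^s=a}\big[\widetilde Q^k(x^s,a)+L'\|x-x^s\|\big],$$

where $\min\emptyset=\infty$, and it plays greedily with respect to $Q^k$. We have dropped the part of the bonus proportional to $\sigma$, which is the same for all pairs.

A *tuning* consists of:

- a bandwidth $\sigma>0$, a regularizer $\beta\in(0,1]$ and a slope $L'\ge1$;
- a non-increasing profile $\chi:\mathbb N\to[0,1]$ with $\chi(0)=1$;
- coefficients satisfying $\alpha\le\alpha_k\le2\alpha$ for all $k>K/2$, for some $\alpha\ge1$.

This covers sliding windows, exponential discounts and their products, with the bonus of the original paper at any confidence level.

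**Theorem 2.** Let $H=1$, $d_A=0$, $K\ge6$, $p\in[1,\infty]$ and $0<\Delta\le K$. For every tuning there is an MDP with noiseless 1-Lipschitz rewards and $\Delta_p\le\Delta$ on which KeRNS has regret at least

$$c_d\,K\,(\Delta/K)^{1/(d+3+d/p)} .$$

*Proof.* See Appendix B.

## 4 A Matching Algorithm

### 4.1 Algorithm

Fix a dyadic $\epsilon\le1/2$ and set

$$T=\epsilon^{-d-2},\quad \iota=3\log(2HT),\quad \ell=L_r+L_P,\quad L_{H+1}=0,\quad L_h=L_r+1+L_PL_{h+1},\quad L=L_1.$$

A *scale* is a dyadic $\tau\in[\epsilon,1/2]$. Let $\mathcal C_\tau$ be the partition of $\mathcal Z$ into dyadic cubes of side $\tau$. When $d_A=0$, a cube is a cube of $\mathcal X$ times one action. For $C\in\mathcal C_\tau$, let $C^+$ be the set of points within distance $8\ell L\tau$ of $C$. The cubes of scale $\epsilon$ are called *cells*. We identify them with their centers, which form a grid $\mathcal X_\epsilon\times\mathcal A_\epsilon$.

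**Algorithm 1 (Probe and Erase).** Delete all data every $T$ episodes. Each episode is, independently, a *probe* of scale $\tau$ with probability $\gamma_\tau=1/(T\tau^d)$, and is *ordinary* otherwise. Note that $\sum_\tau\gamma_\tau\le2\epsilon^2$.

1. **In a probe of scale $\tau$,** play independent uniform actions from $\mathcal A_\epsilon$. For each stage $h$ and each $C\in\mathcal C_\tau$ with $z_h^k\in C^+$, erase the stage-$h$ data of all cells in $C$. Store nothing.

2. **In an ordinary episode,** store each observation in the cell where it was made. Each stage and cell groups the observations made since its last erasure into consecutive *batches* of sizes $1/\epsilon,2/\epsilon,4/\epsilon,\dots$ The last completed batch is *active*. A batch $b$ has size $n_b$, empirical next-state law $\widehat P_b$, and mean reward $\widehat r_b$, rounded up to a multiple of $\epsilon$.

3. **To act in an ordinary episode,** set $V_{H+1}^k=0$ and compute backwards
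$$\widetilde Q_h^k(c)=\min\Big\{H,\ \widehat r_b+\widehat P_bV_{h+1}^k+H\sqrt{\iota/n_b}+L\epsilon\Big\},$$
$$V_h^k(x)=\min\Big\{H,\ \min_{\bar x\in\mathcal X_\epsilon}\big[\max_{a\in\mathcal A_\epsilon}\widetilde Q_h^k(\bar x,a)+L_h\|x-\bar x\|\big]\Big\}.$$
Here $b$ is the active batch of $(h,c)$, and $\widetilde Q_h^k(c)=H$ if there is none. In state $x$, maximize $\widetilde Q_h^k(\bar x,\cdot)$, where $\bar x$ is the center of the cube containing $x$.

The interpolation is borrowed from KeRNS. It makes $V_h^k$ an $L_h$-Lipschitz function with values in $[0,H]$.

### 4.2 Theoretical guarantees

**Theorem 3.** Under Assumption 1, for all $p\in[1,\infty]$, Algorithm 1 satisfies

$$\mathbb E\,\mathcal R(K)\lesssim\epsilon K+\epsilon^{-d-1}+\sum_{h=1}^H\epsilon^{1-\kappa_h}\Delta_{h,p}.$$

*Proof.* See Appendices C to E.

**Corollary 1.** Given budgets $\bar\Delta_h\in[0,K]$, the minimax expected regret over MDPs with $\Delta_{h,p}\le\bar\Delta_h$ for all $h$ is $\widetilde\Theta(K\epsilon_*)$, where

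$$\epsilon_*=\max\Big\{K^{-1/(d+2)},\ \max_h(\bar\Delta_h/K)^{1/\kappa_h}\Big\}.$$

Under a total budget $\Delta_p\le\Delta\le K$, this is the rate in the abstract. Under $\Delta_{\rm pt}\le\Delta$ with $1\le\Delta\le K$, the rate is that of $p=1$.

*Proof.* Theorem 1 gives the lower bounds. For the upper bounds, take the largest dyadic $\epsilon\le\epsilon_*/2$ in Theorem 3, and use $\kappa_h\le\kappa_H$ and $\Delta_1\le\Delta_{\rm pt}$. ∎

Table 1: Exponent $\kappa$ in the regret $K(\Delta/K)^{1/\kappa}$, for $1\le\Delta\le K$. Smaller is better.

| Regime | Minimax | KeRNS, any tuning |
|---|---|---|
| $p=\infty$ | $d+3$ | |
| two actions | $d+3$ | at least $d+3+d/p$ when $H=1$ |
| $1\le Hd_A\le d$ | $d+3+Hd_A/p$ | |
| $Hd_A\ge d$ | $d+3+d/p$ | |

**Discussion** For $d_X=3$, $d_A=1$ and $\Delta_1\le1$, the minimax regret is $K^{7/8}$, $K^{8/9}$, $K^{9/10}$ and $K^{10/11}$ for $H=1$, $2$, $3$ and $H\ge4$. Under $\Delta_\infty\le1$, it is $K^{6/7}$ for every $H$.

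**Continuous actions** For $\Delta_\infty\le1$, Domingues et al. (2021a) give two bounds, of orders $K^{(2d+1)/(2d+2)}$ and $K^{(2d+2)/(2d+3)}$. Suppose that $Hd_A\ge d$ and that the supremum and the sum in their budget are exchanged. Then no algorithm satisfies the first bound, and the exponent of the second is exactly the minimax one.

**Two actions** Here, at fixed $H$, replacing the supremum by an average costs nothing in the exponent. By Theorem 2, KeRNS cannot take advantage of this.

## 5 Proof Outline

**Steering** Copying actions into the state is a 1-Lipschitz operation, and it lets the agent reach $\epsilon^{-d_h}$ cells from each initial state. We hide a bump of height $\epsilon/2$ in one cell of each reachable set. Finding the bumps takes about $\epsilon^{-d-2}$ episodes, while moving all of them costs only $\epsilon^{1+d_h/p}$.

**Forgetting by age** A short memory fails when the initial states are spread out. A long memory fails when they stay at one point whose reward oscillates, which is cheap in $L^p$.

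**Bias due to local drift** A policy on the action grid reaches a set at stage $h$ at most $|\mathcal A_\epsilon|^h$ times as often as a probe does; this comparison goes back to Kearns et al. (1999). Stale data can therefore do only limited harm before they are erased. Several scales are needed because interpolation lets a stale cell affect distant states.

**Concentration** We couple each observed next state with an independent ideal sample. Up to a small error, the value functions then depend on the data of earlier stages only through a short description. A union bound over these descriptions replaces the usual cover of all Lipschitz functions.

## 6 Conclusion

We determined the cost of relaxing the supremum in the variation budget to an $L^p$ norm. It is governed by the number of coordinates that the agent can steer, and forgetting by age as in KeRNS can pay more than necessary. Our results concern cubes, expected regret and a fixed horizon. Adapting to an unknown local budget and sharpening the dependence on $H$ remain open.

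## References

- Auer, Gajane, Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Besbes, Gur, Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
- Besson, Kaufmann, Maillard, Seznec (2022). Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*.
- Chen, Wang, Wang (2019). Non-stationary stochastic optimization under $L_{p,q}$-variation measures. arXiv:1708.03020.
- Domingues, Ménard, Pirotta, Kaufmann, Valko (2021a). A kernel-based approach to non-stationary reinforcement learning in metric spaces. *AISTATS*.
- Domingues, Ménard, Kaufmann, Valko (2021b). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Kearns, Mansour, Ng (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Long, Li, Wu (2026). Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218.
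- Mao, Zhang, Zhu, Simchi-Levi, Başar (2021). Model-free non-stationary RL: near-optimal regret and applications in multi-agent RL and inventory control. arXiv:2010.03161.
- Nguyen, Gaucher, Vernade (2025). Non-stationary Lipschitz bandits. *NeurIPS*.
- Sinclair, Banerjee, Yu (2019). Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS*.
- Sinclair, Wang, Jain, Banerjee, Yu (2020). Adaptive discretization for model-based reinforcement learning. *NeurIPS*.
- Slivkins (2014). Contextual bandits with similarity information. *JMLR*.
- Suk, Kpotufe (2023). Tracking most significant shifts in nonparametric contextual bandits. *NeurIPS*.
- Villani (2009). *Optimal Transport: Old and New*. Springer.
- Wei, Luo (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.
- Zhang, Chen, Lee, Du (2024). Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.

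# Appendix

## A Proof of Theorem 1

Fix a dyadic $\epsilon\le1/2$ and use the cells of Section 4.1.

**Dynamics** At each stage $j<h$, coordinate $i$ of the action is copied into coordinate $(j-1)d_A+i$ of the state, whenever the latter exists. Nothing else changes the state. These transitions are 1-Lipschitz. The last $d-d_h$ state coordinates are never overwritten, and the agent sets the remaining coordinates of $z_h$ freely.

Group the cells into *classes* according to these last state coordinates. Each class has $N$ cells, where $N=\epsilon^{-d_h}$ if $d_A\ge1$ and $N=2$ if $d_A=0$. To each class we assign an initial state with the same last coordinates. From it, the agent can reach at stage $h$ the center of every cell in the class, and it cannot reach the interior of any other cell. The initial states cycle through the classes.

**Rewards** Let $v=N/(8\epsilon^2)$, which is a positive integer. Split the episodes into periods of length $T_0=v|\mathcal C_\epsilon|/N\ge\epsilon^{-d-2}/8$, so that each class occurs at most $v$ times in a period. For each period and each class $u$, draw an independent uniform cell $\theta_u$ in $u$. The reward at stage $h$ is Bernoulli with mean

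$$f(z)=\tfrac12+\sum_u\big[\epsilon/2-\rho(z,\theta_u)\big]_+ ,$$

and all other rewards are zero. The bumps are disjoint, so $f$ is 1-Lipschitz.

Between two periods, $f$ changes by at most $\epsilon/2$, on a set of measure at most $2/N$. There are fewer than $K/T_0$ such changes, so

$$\Delta_{h,p}\le \frac K{T_0}\,\epsilon N^{-1/p}\le8K\epsilon^{\kappa_h}.\tag{1}$$

**Regret** Fix a period, a class $u$ that occurs $v'\le v$ times in it, and all the other draws. Let $\mathbb P_\theta$ be the law of the history up to the end of the period when $\theta_u=\theta$. Let $\mathbb P_0$ be the law when this one bump is removed. Let $n_\theta$ count the episodes of the period in which $z_h$ lies in the interior of $\theta$.

For $0\le t\le1/4$ we have $\mathrm{kl}(\frac12,\frac12+t)\le\frac83t^2$. The chain rule thus gives $\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)\le\frac23\epsilon^2\,\mathbb E_0n_\theta$. By Pinsker's and Jensen's inequalities, and since $\sum_{\theta\in u} n_\theta\le v'$,

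$$\frac1N\sum_{\theta\in u}\mathbb E_\theta n_\theta\le\frac{v'}N+v'\sqrt{\frac{\epsilon^2v'}{3N}}\le\frac{3v'}4 .$$

Each episode that misses the bump costs $\epsilon/2$. Averaged over the draws, the expected regret is therefore at least $\epsilon K/8$, and some realization attains this value.

For the first term of the theorem, take the largest dyadic $\epsilon\le(8K)^{-1/(d+2)}$. Then there is only one period, and $\epsilon\ge K^{-1/(d+2)}/4$. For the second term, take the largest dyadic $\epsilon\le(\Delta/8K)^{1/\kappa_h}$. Then (1) is at most $\Delta$, and $\epsilon\ge(\Delta/K)^{1/\kappa_h}/4$.

**Pointwise variation** Let $p=1$ and $\Delta\ge1$, and let $n\le1+8K\epsilon^{d+2}$ be the number of periods. A given cell is drawn $X\sim\mathrm{Bin}(n,1/N)$ times, and the variation at each of its points is at most $\epsilon X$. Since $\mathbb Ee^X\le e^{2n/N}$, with probability at least $15/16$ every cell has $X\le2n/N+\log(16|\mathcal C_\epsilon|)$. On this event,

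$$\Delta_{\rm pt}\le16K\epsilon^{\kappa_h}+\epsilon\big(1+\log(32\epsilon^{-d})\big).$$

This is at most $\Delta$ for the largest dyadic $\epsilon\le c_d(\Delta/K)^{1/\kappa_h}$, if $c_d$ is small enough. The regret never exceeds $\epsilon K/2$, so the complementary event contributes at most $\epsilon K/32$ to the average. Some admissible realization thus has expected regret at least $\epsilon K/16$. The term $K^{-1/(d+2)}$ is dominated because $\Delta\ge1$. ∎

**Remark 1.** If $h<H$ and $d_X\ge1$, the drift can be placed entirely in the transitions. Let stage $h$ lead to $(1,\dots,1)$ with probability $f(z)$ and to $0$ otherwise, and let the only reward be the first state coordinate at stage $h+1$. Wasserstein distances then equal differences of $f$, and the same proof applies.

## B Proof of Theorem 2

Set

$$\epsilon=(\Delta/K)^{1/(d+3+d/p)},\qquad W=\sum_{t=0}^{K-1}\chi(t)\in[1,K],\qquad \vartheta=\alpha/\sqrt W .$$

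The *time weight* of episode $s$ at episode $k$ is $\chi(k-1-s)$. We use three facts for $k>K/2$.

- **(a)** The past episodes have total time weight at least $W(k-1)/K\ge W/3$.
- **(b)** For any modulus, the sums of $\chi$ over the residue classes of an initial segment of $\mathbb N$ differ by at most 1.
- **(c)** If $\bar r$ is the weighted mean reward at a pair, then $\bar r\le\widetilde Q^k\le\bar r+4\alpha/\sqrt{n^k}$ there.

The first two follow from the monotonicity of $\chi$. The third follows from $\widetilde Q^k=\bar r+(2-\bar r)\beta/(\beta+n^k)+\alpha_k/\sqrt{\beta+n^k}$.

In all the instances below, action 1 has reward $1/2$ everywhere. A *mistake* is an episode in which a suboptimal action is played.

**Long memory** Suppose that one of the following holds.

- *$\sigma>\epsilon$ and $\vartheta<\epsilon/100$.* Take two states at distance $\epsilon$, where action 0 has stationary rewards $1/2+\epsilon/2$ and $1/2-\epsilon/2$, and extend these rewards in a 1-Lipschitz way. The initial state alternates between the two. Set $w=1$.
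- *$\sigma\le\epsilon$ and $\vartheta<\epsilon^{1+d/2}/100$.* The initial state is always the center $x_0$ of $\mathcal X$. Action 0 has reward $1/2\pm[\epsilon/2-\|x-x_0\|]_+$, and the sign flips every $w=\lceil\epsilon^{-d-2}\rceil$ episodes. Then $\Delta_p\le(K/w)\epsilon^{1+d/p}\le\Delta$.

In both cases, runs of $w$ *up* episodes, in which action 0 yields $1/2+\epsilon/2$, alternate with runs of $w$ *down* episodes, in which it yields $1/2-\epsilon/2$. Also $W\ge12w$, and all spatial weights between visited states are at least $e^{-1/2}$.

Suppose there are at most $K/1000$ mistakes. By Markov's inequality, the past mistakes have time weight at most $W/100$ in all but at most $K/10$ episodes. Consider a non-exceptional down episode $k>K/2$.

By (a) and (b), the past up episodes and the past down episodes each have time weight at least $(W/3-w)/2\ge W/8$. At every visited state, the correct plays of each action therefore have weight at least $e^{-1/2}(W/8-W/100)\ge W/15$. The incorrect plays have weight at most $W/100$.

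It follows that action 0 has weighted mean at least $1/2+\epsilon/3$ at every visited state. Action 1 has already been played at $x^k$, so (c) gives

$$Q^k(x^k,1)\le\tfrac12+16\vartheta<\tfrac12+\epsilon/3\le Q^k(x^k,0).$$

Episode $k$ is thus a mistake. There are at least $(K/2-w)/2\ge K/5$ down episodes after $K/2$, which gives $K/10$ mistakes, a contradiction. Hence the regret is at least $\epsilon K/2000$.

**Short memory** Suppose that neither case holds. If $\sigma>\epsilon$, set $j=1$. Otherwise, let $j$ be the largest integer in $[1,1/\epsilon]$ with $\vartheta j^{1+d/2}\le1/10$, and $j=1$ if there is none. Put

$$m=W/j^d,\qquad t=\alpha/\sqrt m=\vartheta j^{d/2}.$$

We claim that $t\ge2^{-d/2}\epsilon/100$. If $\sigma>\epsilon$ or $2j>1/\epsilon$, this follows from the lower bound on $\vartheta$. Otherwise it follows from $\vartheta(2j)^{1+d/2}>1/10$. Moreover $m\ge1$, and if $j\ge2$ then $\sigma\le1/j$, $t\le1/(10j)$ and $m\ge400$.

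Let the initial states cycle through a grid of $j^d$ points with spacing $1/j$. Action 0 has reward $1/2+g$ everywhere, with $g=\min(t,1)/20$, so the MDP is stationary. Let $\Lambda=\sum_{v\in\mathbb Z^d}e^{-\|v\|^2/2}$, and suppose there are at most $K/(1000\Lambda)$ mistakes.

By (b), each mistake contributes at most $(m+1)\Lambda\le2m\Lambda$ to $\sum_kn^k(x^k,1)$. Hence $n^k(x^k,1)\le m/100$ in all but at most $K/5$ episodes. Consider a non-exceptional episode $k>K/2$.

By (a) and (b), the past visits to $x^k$ have time weight at least $m/4$. So action 0 has been played at $x^k$, and $n^k(x^k,0)\ge m/5$. The function $n\mapsto(n/2+2\beta)/(\beta+n)$ is decreasing and $\beta\le m$. Therefore

$$\widetilde Q^k(x^k,1)-\widetilde Q^k(x^k,0)\ge t\,\big(1.01^{-1/2}-1.2^{-1/2}\big)-g>0 .$$

If $j\ge2$, then for any other grid point $x'$, (c) gives

$$\widetilde Q^k(x',1)+L'\|x'-x^k\|\ge\tfrac12+\tfrac1j>\tfrac12+9t\ge\widetilde Q^k(x^k,0).$$

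Thus $Q^k(x^k,1)>Q^k(x^k,0)$, and episode $k$ is a mistake. This gives at least $3K/10$ mistakes, a contradiction. Hence the regret is at least $gK/(1000\Lambda)\ge c_d\,\epsilon K$. ∎

## C The bias due to local drift

In Appendices C to E we consider one block between two restarts. Its episodes are numbered $1,\dots,T$, and variations are taken within the block. An incomplete block is completed by repeating its last MDP.

The probes, including their trajectories, are independent across episodes and do not depend on the ordinary episodes. We may therefore generate them in advance. Note that $D_h(\cdot\,;s,k)$ is $2\ell$-Lipschitz, is at most 2, and is at most $\sum_{i=s}^{k-1}\delta_h^i$.

Define the staleness of a cell, and a 1-Lipschitz envelope of it, by

$$\xi_h^k(c)=\max\big\{D_h(c;s,k):\ s\le k,\ (h,c)\text{ is not erased in episodes }s,\dots,k-1\big\},$$

$$B_h^k(z)=\max_c\big[L\xi_h^k(c)-\rho(z,c)\big]_+ .$$

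Both depend only on the probes before episode $k$. We have $L\xi_h^k(c)\le B_h^k(c)$, and $L\xi_h^k(c)\le B_h^k(z)+\epsilon$ for $z\in c$.

**Lemma 1.** Let $\pi_1,\dots,\pi_T$ be any, possibly random, policies with values in $\mathcal A_\epsilon$. Let $\mu_h^k$ be the law of $z_h$ under $\pi_k$ in episode $k$. Then

$$\mathbb E\sum_k\mu_h^kB_h^k\lesssim\epsilon T+T\epsilon^{-d_h/p}\Delta_{h,p}.$$

*Proof.* We omit the index $h$ where it is clear. Say that an episode *hits* $C\in\mathcal C_\tau$ if it is a probe of scale $\tau$ with $z_h\in C^+$. Let $\delta_C^i$ be the average of $\delta_h^i$ over $C$, and set

$$v_C=\sum_i\delta_C^i,\qquad G_C^k=\sum_{i<k}\delta_C^i\,\mathbb I\{\text{no episode in }i,\dots,k-1\text{ hits }C\}\le v_C .$$

*Reduction to cubes.* Suppose $B^k(z)>0$. Let $c$ and $s$ attain the two maxima, and let $g=D_h(c;s,k)$. Then $B^k(z)\le Lg$ and $\rho(z,c)\le Lg$. Choose a dyadic $\tau$ with $4\ell\tau\le g<8\ell\tau$; necessarily $\tau\le1/4$.

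If $\tau<\epsilon$, then $B^k(z)\le4\ell L\epsilon$. Otherwise, let $C\in\mathcal C_\tau$ contain $c$. Then $z\in C^+$, and $D_h(\cdot\,;s,k)\ge g-2\ell\tau\ge\tau$ on $C$. No episode in $s,\dots,k-1$ hits $C$, since it would have erased $c$. Hence $G_C^k\ge\tau$. We obtain

$$\mathbb E\sum_k\mu_h^kB_h^k\le4\ell L\epsilon T+8\ell L\sum_\tau\Sigma_\tau,\qquad \Sigma_\tau=\tau\,\mathbb E\sum_k\mu_h^k\Big(\bigcup_{C\in\mathcal C_\tau:\,G_C^k\ge\tau}C^+\Big).$$

*One cube.* Let $A=|\mathcal A_\epsilon|$, and let $q_k$ be the probability that episode $k$ hits $C$. A probe follows any given grid policy for $h$ stages with probability $A^{-h}$. So $\mu_h^k(C^+)\le A^hq_k/\gamma_\tau$ surely. By independence of the probes,

$$\mathbb E\sum_k\mu_h^k(C^+)G_C^k\le\frac{A^h}{\gamma_\tau}\sum_i\delta_C^i\sum_{k>i}q_k\prod_{j=i}^{k-1}(1-q_j)\le2A^hT\lambda(C)\,v_C .$$

The last step uses that the inner sum is at most 1 and that $1/\gamma_\tau\le2T\lambda(C)$.

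*One scale.* Let $m_\tau=\sum_{C:\,v_C\ge\tau}\lambda(C)v_C$. The previous bound gives $\Sigma_\tau\le2A^hTm_\tau$, and trivially $\Sigma_\tau\le\tau T$. If $\Sigma_\tau>0$, some cube has $v_C\ge\tau$, so $\tau\le|\mathcal C_\epsilon|m_\tau$. With $N=\min(A^h,|\mathcal C_\epsilon|)\lesssim\epsilon^{-d_h}$, we conclude that

$$\Sigma_\tau\le\min\{\tau T,\ 2NTm_\tau\}.$$

For $p<\infty$, Jensen's and Minkowski's inequalities give $m_\tau\le\tau^{1-p}\Delta_{h,p}^p$. Since $\min(1,y)\le y^{1/p}$,

$$\Sigma_\tau\le\tau T\min\{1,\,2N(\Delta_{h,p}/\tau)^p\}\le(2N)^{1/p}\,T\Delta_{h,p}.$$

For $p=\infty$, we have $\Sigma_\tau=0$ unless $\tau\le\Delta_{h,\infty}$, so the same bound holds. Summing over the $\log_2(1/\epsilon)$ scales finishes the proof. ∎

## D Concentration

Throughout this appendix we condition on the probes. Define $U_{H+1}^k=0$ and

$$U_h^k(x)=\max_{a\in\mathcal A_\epsilon}\big[r_h^k(x,a)+P_h^kU_{h+1}^k(x,a)-B_h^k(x,a)\big]_+ .$$

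These functions are now deterministic. By induction, $U_h^k$ is $L_h$-Lipschitz with values in $[0,H-h+1]$.

**Epochs** For each $(h,c)$, split $[T]$ greedily into *epochs*. An epoch $I$ that starts at $s_I$ ends just before the first $k$ with $D_h(c;s_I,k)>2\ell\epsilon$. At that point $D_h(\cdot\,;s_I,k)\ge\epsilon$ on the whole cell. So $(h,c)$ has at most $1+v_c/\epsilon$ epochs, with $v_c$ as in Lemma 1. The total number $J$ of epochs therefore satisfies

$$J\le|\mathcal C_\epsilon|\,(H+\Delta_1/\epsilon)\le|\mathcal C_\epsilon|\,(H+\Delta_p/\epsilon).\tag{2}$$

**Coupling** For each $(h,c,I)$, draw an independent *stack*, that is, an i.i.d. sequence with law $P_h^{s_I}(\cdot|c)$. Suppose an ordinary episode $k\in I$ visits $z\in c$ at stage $h$. We take the next unused element $Y$ of this stack. We draw the next state $y$ from its conditional law given $Y$, under an optimal coupling of $P_h^{s_I}(\cdot|c)$ and $P_h^k(\cdot|z)$. We then draw the reward from its conditional law given $y$. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

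This construction does not change the law of the interaction. Given the past and $z$, the mean of $\|y-Y\|$ is at most $3\ell\epsilon$.

For a batch $b$, let $\check P_b$ be the empirical law of its stack elements, and $\overline P_b$ the average of their laws. Let $\check V_h^k$ be the functions computed by Algorithm 1 when every $\widehat P_b$ is replaced by $\check P_b$. We also set $\check V_h^0=0$.

**Lemma 2 (good event).** There is an event $\mathcal E$ of probability at least $1-(HT)^{-2}$ on which the following holds. Let a completed batch at stage $h$ consist of episodes $s_i$, pairs $z_i$, rewards $\tilde r_i$, next states $y_i$ and stack elements $Y_i$, for $i\in[n]$. Then

1. $\big|\frac1n\sum_i\big(\tilde r_i-r_h^{s_i}(z_i)\big)\big|\le\sqrt{\iota/n}$;
2. $\frac1n\sum_i\big(U_{h+1}^k(y_i)-P_h^{s_i}U_{h+1}^k(z_i)\big)\ge-(H-1)\sqrt{\iota/n}$ for all $k\in[T]$;
3. $\frac1n\sum_i\|y_i-Y_i\|\le(6\ell+2\iota)\epsilon$.

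Moreover, on $\mathcal E$ we have $\|V_h^k-\check V_h^k\|_\infty\lesssim\epsilon$ for all $h$ and $k$.

*Proof.* Fix $(h,c,s,n,k)$ with $n\ge1/\epsilon$, and consider the first $n$ ordinary visits to $(h,c)$ from episode $s$ onwards. By the Azuma–Hoeffding inequality, items 1 and 2 fail with probabilities at most $2e^{-2\iota}$ and $e^{-2\iota}$.

Since $e^x\le1+2x$ on $[0,1]$, the conditional mean of $e^{\|y_i-Y_i\|}$ is at most $e^{6\ell\epsilon}$. So $\sum_i\|y_i-Y_i\|$ exceeds $6\ell\epsilon n+2\iota$ with probability at most $e^{-2\iota}$, which gives item 3. A union bound over at most $HT^4/2$ tuples defines $\mathcal E$.

Item 3 implies $\mathbb W_1(\widehat P_b,\check P_b)\le(6\ell+2\iota)\epsilon$ for every batch. As $V_{h+1}^k$ is $L$-Lipschitz,

$$\|V_h^k-\check V_h^k\|_\infty\le\|V_{h+1}^k-\check V_{h+1}^k\|_\infty+L(6\ell+2\iota)\epsilon ,$$

and the last claim follows by induction. ∎

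Let $M$ be $H|\mathcal C_\epsilon|$ plus the number of erasures, counted once per stage and cell. There are at most $M\log_2(2T)$ completed batches. Put $S=2M\log_2(2T)+J$. Both $M$ and $S$ are fixed by the conditioning.

**Lemma 3 (decoupling).** For each $h$, summing over the completed batches of stage $h$,

$$\mathbb E\Big[\sum_bn_b\max_{0\le k\le T}(\check P_b-\overline P_b)\check V_{h+1}^k\ \Big|\ \text{probes}\Big]\le H\sqrt{TS\iota}.$$

*Proof.* A *ledger* is a list of batches of all stages. Each batch is described by a header and one or more runs.

- The header gives its stage, cell, completion episode, rounded reward, and a *mark* $k_b\in\{0,\dots,T\}$.
- Each run gives an epoch and an interval of positions in the corresponding stack.

Let $\mathcal L$ be the set of ledgers that have at most $S$ headers and runs in total, use at most $T$ positions per stage, and use no position twice. Each header or run takes fewer than $(2HT)^4$ values, so $\log|\mathcal L|\le2S\iota$.

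The realized batches, with any marks, form a ledger in $\mathcal L$. Indeed, for fixed $(h,c)$, the batches occupy disjoint time intervals and so do the epochs. The number of runs is therefore at most the number of batches plus $J$.

Now fix any ledger in $\mathcal L$. In episode $k$, declare active the batch of each stage and cell that was completed last before $k$, unless the cell has been erased since. Ties are broken by a fixed rule. This defines functions $\check V_{h+1}^k$ that depend only on the stacks of stages after $h$. For the realized ledger, they are the functions defined above.

Given those stacks, $\sum_bn_b(\check P_b-\overline P_b)\check V_{h+1}^{k_b}$ is a sum of at most $T$ independent centered variables, each with range $H$. By Hoeffding's lemma, the expected maximum of this sum over $\mathcal L$ is at most $H\sqrt{T\log|\mathcal L|/2}$. This maximum dominates the quantity in the statement. ∎

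## E Regret bound

**Lemma 4 (approximate optimism).** On $\mathcal E$, we have $V_h^k\ge U_h^k$ for all $h$ and $k$.

*Proof.* We use backward induction on $h$. Let $c$ have an active batch $b$, with the notation of Lemma 2. The function $r_h^s+P_h^sU_{h+1}^k$ is $L$-Lipschitz for every $s$, and $c$ has not been erased since episode $s_1$. Items 1 and 2 then give

$$\begin{aligned}\widehat r_b+\widehat P_bV_{h+1}^k+H\sqrt{\iota/n_b}+L\epsilon&\ge\frac1{n_b}\sum_i\big(r_h^{s_i}+P_h^{s_i}U_{h+1}^k\big)(c)\\&\ge\big(r_h^k+P_h^kU_{h+1}^k\big)(c)-L\xi_h^k(c).\end{aligned}$$

Since $L\xi_h^k(c)\le B_h^k(c)$ and $\widetilde Q_h^k\ge0$, we get $\widetilde Q_h^k(c)\ge\big[(r_h^k+P_h^kU_{h+1}^k-B_h^k)(c)\big]_+$. This also holds for cells without an active batch. Hence $\max_a\widetilde Q_h^k(\bar x,a)\ge U_h^k(\bar x)$ on $\mathcal X_\epsilon$. As $U_h^k$ is $L_h$-Lipschitz and at most $H$, interpolation preserves the inequality. ∎

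**Proof of Theorem 3.** The probes cost at most $2H\epsilon^2T$ in expectation. For an ordinary episode, write the regret as

$$\big(V^*_{k,1}-V_1^k\big)(x_1^k)+\big(V_1^k-V^{\pi_k}_{k,1}\big)(x_1^k).$$

Given the past and the probes, the second term is the expectation of $\sum_he_h^k$, where

$$e_h^k=V_h^k(x_h^k)-r_h^k(z_h^k)-P_h^kV_{h+1}^k(z_h^k)\le H .$$

Summed over the block, the first terms and the $e_h^k$ contribute at most $T(H+H^2)(HT)^{-2}\le2$ in expectation outside $\mathcal E$. We now work on $\mathcal E$.

*First term.* The optimal $Q$-functions are $L$-Lipschitz by induction. The policy that maximizes them over $\mathcal A_\epsilon$ therefore loses at most $HL\epsilon$. Let $\mu_h^{\circ k}$ be its laws of $z_h$. By definition, $U_1^k$ is at least its value for the rewards $r_h^k-B_h^k$. Lemma 4 then gives

$$\big(V^*_{k,1}-V_1^k\big)(x_1^k)\le HL\epsilon+\sum_h\mu_h^{\circ k}B_h^k .\tag{3}$$

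*Second term.* Let $z=z_h^k$ lie in the cell $c$. Over the block, there are at most $M/\epsilon$ visits to cells without an active batch, and each has $e_h^k\le H$. Otherwise, let $b$ be the active batch. Then

$$e_h^k\le\big(\widehat r_b-r_h^k(z)\big)+\big(\widehat P_b-P_h^k(\cdot|z)\big)V_{h+1}^k+H\sqrt{\iota/n_b}+2L\epsilon .$$

By Lemma 2 and the definition of the epochs,

$$\widehat r_b-r_h^k(z)\le\sqrt{\iota/n_b}+\xi_h^k(c)+(1+L_r)\epsilon,\qquad \mathbb W_1\big(\overline P_b,P_h^k(\cdot|z)\big)\le\xi_h^k(c)+3\ell\epsilon .$$

Lemma 2 also lets us replace $\widehat P_b$ by $\check P_b$ and $V_{h+1}^k$ by $\check V_{h+1}^k$ in $(\widehat P_b-\overline P_b)V_{h+1}^k$, at a cost $\lesssim\epsilon$. Thus, for some deterministic $\epsilon'\lesssim\epsilon$,

$$e_h^k\le(\check P_b-\overline P_b)\check V_{h+1}^k+(H+1)\sqrt{\iota/n_b}+2B_h^k(z_h^k)+\epsilon' .\tag{4}$$

*Summation.* A batch $b$ is active during at most $2n_b$ visits to its cell, and $\sum_b\sqrt{n_b}\le\sqrt{SHT}$. The maxima in Lemma 3 are non-negative, so that lemma bounds the sum of the first terms of (4). Lemma 1 bounds the terms involving $B_h^k$ in (3) and (4). The expected regret of the block is therefore

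$$\lesssim\epsilon T+\frac{\mathbb EM}{\epsilon}+\sqrt{T\,\mathbb ES}+T\sum_h\epsilon^{-d_h/p}\Delta_{h,p}.$$

A probe of scale $\tau$ erases $\lesssim(\tau/\epsilon)^d$ cells, and there are $\tau^{-d}$ such probes in expectation. Hence $\mathbb EM\lesssim\epsilon^{-d}$, and $\mathbb EM/\epsilon\lesssim\epsilon T$. By (2),

$$\sqrt{T\,\mathbb ES}\lesssim\epsilon T\sqrt{1+\Delta_p/\epsilon}\le\epsilon T+T\Delta_p .$$

Each block thus has expected regret $\lesssim\epsilon T+\sum_h\epsilon^{1-\kappa_h}\Delta_{h,p}$, with its own variations. There are at most $1+K/T$ blocks, their variations add up to at most the total variation, and $\epsilon T=\epsilon^{-d-1}$. This proves the theorem. ∎
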